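# A Sharp Confidence Threshold for the Linear Programming Bound on Arrival Order Inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A snapshot of a growing network reveals only part of the order in which its nodes arrived. Magner, Sreedharan, Grama and Szpankowski wrote the best precision attainable at a given density as an integer program. They bounded it by a linear relaxation and found the bound nearly tight in experiments. We determine how far this tightness extends in the worst case.

The deciding quantity is the *confidence*: when $k$ pairs must be reported, it is the $k$th largest posterior probability of a pair. The threshold is $\tau_*=1-e^{-a_*}=0.7153\ldots$, where $a_*>0$ solves $e^a=1+2a$. At constant density and confidence a fixed amount above $\tau_*$, the relaxation is asymptotically exact on every preferential attachment graph with $o(n)$ repeated edges, even after all its transitivity constraints are deleted. Arbitrarily near each confidence in $(1/2,\tau_*)$, we construct such graphs, with a large constant number $m$ of edges per node, on which the relaxation has a constant integrality gap. On typical Barabási–Albert graphs with any fixed $m\ge2$, the same number $\tau_*$ marks the point where transitivity starts to cost precision.

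**Keywords.** Preferential attachment graphs, partial order, integrality gap, log-concavity

## 1 INTRODUCTION

In tracing an epidemic or the evolution of a biological network, a few reliable statements of the form "$u$ is older than $v$" can be worth more than a complete but unreliable history. Magner et al. [1] formalized this by asking for the most precise partial order that compares a prescribed fraction of the pairs. The optimum is the value of an integer program, and its linear relaxation is the benchmark against which they measure estimators.

This leaves two questions. If an estimator falls short of the benchmark, can it be improved, or is the benchmark unattainable? And when do the $\Theta(n^3)$ transitivity constraints, which make the benchmark expensive, affect its value? We show that one constant governs both.

**Barabási–Albert model.** We use the model $\mathcal{PA}(n,m)$ of [1]. Vertex 1 carries $m$ loops. Each vertex $t=2,\dots,n$ picks $m$ targets independently, choosing $v$ with probability $\deg_{t-1}(v)/(2m(t-1))$.

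**Our Contributions.**

- Above confidence $\tau_*$, we give an estimator that asymptotically attains the linear programming bound at constant density, on every graph with $o(n)$ repeated edges (Theorem 3.3).
- We show that $\tau_*$ cannot be lowered. Below it, for sufficiently large constant $m$, there are graphs on which every estimator misses the bound by a constant (Theorem 3.4).
- For each fixed $m\geq2$, we show that below $\tau_*$ the transitivity constraints lower the bound by a constant with high probability (Theorem 3.5).
- The main tool is a sharp transitivity inequality for independent log-concave random variables (Theorem 3.1).

**Prior Related Work.** The program of [1] was developed in [2] and extended to other growth models in [3], which also proposes estimators built directly from its coefficients. We know of no earlier analysis of its integrality gap. For arrival orders in trees under other risk measures, see [4, 5].

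The closest results concern the probabilities $p_{uv}$ that $u$ precedes $v$ in a uniform linear extension of a poset. Fishburn [6] asked what $p_{uv}$ and $p_{vw}$ imply about $p_{uw}$, and Kahn and Yu [7] obtained bounds from convexity. Yu [8] proved that the relation $\{p_{uv}\ge\tau\}$ is transitive for $\tau$ above approximately $0.78$. This gives exactness of the relaxation in that range whenever the posterior is uniform. Fishburn's examples produce the probabilities in (3) below, so the number $0.715\ldots$ as a point of failure goes back to him.

We prove a matching positive result for the optimization problem. It cannot come from a transitivity theorem for individual triples of a poset, because those can still fail above $\tau_*$ (Remark 3). We instead replace the posterior by the product of its marginals.

## 2 PROBLEM FORMULATION

Let $G\sim\mathcal{PA}(n,m)$, and let $H$ be a uniformly random relabeling of $G$. A value of $H$ is *admissible* if it has positive probability. It determines the edge directions, and hence a partial order $\prec$ in which each vertex lies above its targets. The possible arrival orders are the linear extensions of $\prec$ [1, §§3.2–3.3].

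Let $p_{uv}$ be the posterior probability, given $H$, that $u$ arrived before $v$. Sums over pairs run over ordered pairs of distinct vertices unless stated otherwise. For a density $\varepsilon=k/\binom n2$, with $1\le k\le\binom n2$, the program of [1] maximizes the precision $\sum p_{uv}x_{uv}/\sum x_{uv}$ subject to $\sum x_{uv}\ge k$, to $x_{uv}+x_{vu}\le1$, and to
$$(1-x_{uv})+(1-x_{vw})+x_{uw}\ge1. \tag{1}$$

**Three values.** Let $\theta_{\rm IP}(H,\varepsilon)$ be the optimum over $x_{uv}\in\{0,1\}$. Its expectation is the optimal curve $\theta_*(\varepsilon)$ of [1]. Let $\theta_{\rm LP}$ be the optimum over $x_{uv}\in[0,1]$. Let $\theta_{\rm top}$ be the mean of the $k$ largest coefficients, which is the optimum without (1). Then
$$\theta_{\rm IP}\le\theta_{\rm LP}\le\theta_{\rm top}.$$

**Confidence.** The *confidence* $\tau_H(\varepsilon)\in[1/2,1]$ is the $k$th largest coefficient. It is nonincreasing in $\varepsilon$.

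**Deficit.** For a level $\tau$, put
$$\operatorname{def}_\tau(x)=\sum\big[(p_{uv}-\tau)_+-(p_{uv}-\tau)x_{uv}\big]. \tag{2}$$
Each term equals $|p_{uv}-\tau|\,|x_{uv}-\mathbf 1\{p_{uv}>\tau\}|$ and is 1-Lipschitz in $p_{uv}$.

**Remark 1.** Parallel edges can make the posterior nonuniform on linear extensions. Let $D$, the number of *repeated edges*, be the number of non-loop edges minus the number of adjacent pairs. An edge of multiplicity $j$ to a vertex of current degree $d$ contributes $d^j$ to the likelihood. Replacing every such factor by $d(d+1)\cdots(d+j-1)$ makes the likelihood independent of the arrival order. Since $j\le m\le d$, this multiplies it by a number in $[1,2^D]$. The posterior is therefore at most $2^D$ times the uniform law. We check in Section 4.4 that $\mathbb ED=O(\log^2n)$ for fixed $m$.

## 3 MAIN RESULTS

Throughout, $E$ and $E'$ are independent standard exponential variables, $a_*=1.2564\ldots$ is the positive root of $e^a=1+2a$, and $\tau_*=1-e^{-a_*}$.

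### 3.1 Transitivity for independent variables

For $b>0$, the variables $X=E-b$, $Y=0$, $Z=b-E'$ satisfy
$$\Pr[X<Y]=\Pr[Y<Z]=1-e^{-b},\qquad \Pr[X<Z]=1-(1+2b)e^{-2b}. \tag{3}$$
The last probability is the smallest exactly when $b<a_*$. Our first theorem shows that this example is extremal.

**Theorem 3.1 (Transitivity threshold).** *Let $X,Y,Z$ be independent, with log-concave densities of bounded support, and let $\tau\ge\tau_*$. If $\Pr[X<Y]\ge\tau$ and $\Pr[Y<Z]\ge\tau$, then $\Pr[X<Z]\ge\tau$.*

The proof is in Section 4.1.

### 3.2 An estimator that attains the bound

Let $\mu_0$ be the uniform law of a point $T=(T_v)$ in the order polytope [9]
$$\mathcal O=\{t\in[0,1]^n: t_u\le t_v\text{ whenever }u\prec v\}.$$
Let $F_v$ be the distribution function of $T_v$. Its density is log-concave, being a marginal of the uniform law on a convex body. Define
$$\tilde p_{uv}=\int F_u\,dF_v,$$
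the probability that $u$ precedes $v$ when their times are drawn independently.

**Lemma 3.2 (Decoupling).** *There is an absolute constant $C$ such that every admissible $H$ satisfies*
$$\mathcal E:=\sum|p_{uv}-\tilde p_{uv}|\le Cn^2\Big(\frac{1+D}{n}\Big)^{1/4}.$$

The proof is in Section 4.2. The following estimator takes the $n$ marginals as its input.

**Algorithm 1 (Decoupled thresholding).**

1. Form the nested relations $R_t=\{(u,v):\tilde p_{uv}\ge t\}$ for $t\ge\tau_*$.
2. Extend them to a chain of partial orders $\emptyset=\sigma_0\subset\sigma_1\subset\dots\subset\sigma_{\binom n2}$ with $|\sigma_j|=j$.
3. Return $\sigma_k$.

By Theorem 3.1, each $R_t$ is a strict partial order. Step 2 is always possible. If $\sigma\subsetneq\sigma'$ are partial orders, some covering pair of $\sigma'$ is missing from $\sigma$, and deleting it from $\sigma'$ leaves a partial order.

**Theorem 3.3 (Exactness above the threshold).** *There is an absolute constant $C$ such that, for all $m\ge1$, all admissible $H$ and all $\eta>0$, if $\tau_H(\varepsilon)\ge\tau_*+\eta$, then Algorithm 1 has precision at least*
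$$\theta_{\rm top}(H,\varepsilon)-\frac{C}{\eta\varepsilon}\Big(\frac{1+D}{n}\Big)^{1/4}.$$
*In particular, $\theta_{\rm IP}$, $\theta_{\rm LP}$ and $\theta_{\rm top}$ then differ by $o(1)$ if $D=o(n)$ and $\eta,\varepsilon$ are bounded away from zero.*

*Proof.* For a set $S$ of pairs, write $p(S)$ and $\tilde p(S)$ for the sums of the coefficients over $S$. Let $S$ consist of $k$ pairs with the largest $p_{uv}$, and put $S'=S\cap R_{\tau_*}$. Then $k':=|S'|\ge k-\mathcal E/\eta$. Since $k'\le|R_{\tau_*}|$, the order $\sigma_{k'}$ consists of $k'$ pairs with the largest $\tilde p_{uv}$. Hence
$$p(\sigma_k)\ge\tilde p(\sigma_{k'})-\mathcal E\ge\tilde p(S')-\mathcal E\ge p(S)-2\mathcal E-\mathcal E/\eta.$$
Divide by $k$ and apply Lemma 3.2. ∎

**Remark 2.** Suppose some total order has a posterior expected fraction $\beta$ of wrong pairs. At most a fraction $4\beta$ of the unordered pairs can have both coefficients below $3/4$. So Theorem 3.3 covers every density up to $1-4\beta$.

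### 3.3 Lower bounds below the threshold

**Theorem 3.4 (Integrality gap).** *For every $\tau\in(1/2,\tau_*)$ and $\eta>0$ there are $m_0$ and $c>0$ with the following property. For each $m\ge m_0$ and infinitely many $n$, there are an admissible $H$ with $D\le m^2$ and a density $\varepsilon\ge c$ such that*
$$|\tau_H(\varepsilon)-\tau|<\eta\qquad\text{and}\qquad\theta_{\rm IP}(H,\varepsilon)\le\theta_{\rm LP}(H,\varepsilon)-c.$$

**Theorem 3.5 (Cost of transitivity on typical graphs).** *For every fixed $m\ge2$ and $\eta>0$ there is $c>0$ such that, with high probability under $\mathcal{PA}(n,m)$, every $\varepsilon$ with $\tau_H(\varepsilon)\le\tau_*-\eta$ satisfies*
$$\theta_{\rm LP}(H,\varepsilon)\le\theta_{\rm top}(H,\varepsilon)-c.$$

These are proved in Sections 4.3 and 4.4.

## 4 ANALYSIS AND PROOFS

### 4.1 Proof of Theorem 3.1

We use two published facts.

- **Localization** (Fradelizi and Guédon [10]). Let $f,g$ be continuous on a compact interval. Among the log-concave probability laws $\nu$ on it with $\int f\,d\nu\ge0$, if there are any, $\int g\,d\nu$ is maximized by a point mass or by a log-affine density on a subinterval.
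- **Grünbaum's inequality** (see [11]). A variable $\xi$ with a log-concave density satisfies $\Pr[\xi\ge\mathbb E\xi]\ge1/e$.

For independent $X_1,X_2,X_3$, with indices modulo 3, write
$$p_i=\Pr[X_i<X_{i+1}],\qquad\Lambda=\min_{i\ne j}(p_i+p_j)-1.$$
Call the triple *bad* if $\max_ip_i\ge\tau_*$ and $\Lambda>0$. A counterexample to the theorem is bad, and increasing the $p_i$ preserves badness. Since $p_1+p_2+p_3\le2$, we always have
$$\Lambda\le p_i\le1-\Lambda. \tag{4}$$

We first exclude bad triples that contain a constant, and then reduce to that case. Let $\Phi(w,c)=\Pr[wE+(1-w)E'>c]$. The next estimate is of the type studied in [12].

**Lemma 4.1.** *For $0<w<1$ and $c>0$, $\ \Phi(w,c)\le\max\{e^{-c},(1+2c)e^{-2c}\}$.*

*Proof.* By symmetry and continuity, take $w=(1-y)/2$ with $0<y<1$. Put $\phi(x)=xe^{-c/x}$. Then
$$\Phi(w,c)=\frac{\phi(1-w)-\phi(w)}{1-2w}=\frac1y\int_0^y\kappa(z)\,dz,\qquad \kappa(z)=\tfrac12\Big[\phi'\big(\tfrac{1+z}2\big)+\phi'\big(\tfrac{1-z}2\big)\Big].$$
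Since $\phi''(x)=c^2x^{-3}e^{-c/x}$, the sign of $\kappa'(z)$ is that of $4c-6(1-z^2)\operatorname{artanh}(z)/z$. This expression is increasing, as its power series shows. So $\kappa'$ can change sign only from negative to positive. The same holds for the derivative of $\Phi$ in $y$, which is $y^{-2}\int_0^yz\kappa'(z)\,dz$. The supremum is therefore approached as $y\to1$ or $y\to0$. ∎

**Lemma 4.2.** *No bad triple consists of a constant and two variables with log-concave densities.*

*Proof.* Take $X_2=0$ and write $p_1=1-e^{-a}$, $p_2=1-e^{-b}$. By (4), $0<a,b<\infty$. The logarithms of the upper tails of $X_1$ and $-X_3$ are concave, so they lie below their tangents at 0. Hence these variables are stochastically dominated by positive multiples of $E-a$ and $E'-b$. For some $w\in(0,1)$,
$$p_3\le\Phi(w,wa+(1-w)b).$$
By symmetry assume $a\ge b$. Conditioning on $E$ gives
$$e^b\,\Phi(w,wa+(1-w)b)=\mathbb E\min\{e^b,e^{w(E-a)/(1-w)}\}.$$
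This increases with $b$. If $a\ge a_*$, its value at $b=a$ is at most 1 by Lemma 4.1. Thus
$$\Phi(w,wa+(1-w)b)\le e^{-b}\qquad\text{whenever }a\ge\max(a_*,b). \tag{5}$$
If $a\ge a_*$, we get $p_2+p_3\le1$, and the triple is not bad.

If $a<a_*$, badness requires $p_3\ge\tau_*$ and $e^{-a}+e^{-b}<1$. Put $w_*=e^{-a_*}$ and $b_*=-\ln\tau_*$. The convex function $e^{-a}+e^{-b}$ equals 1 at $(a_*,b_*)$. Its tangent plane there gives
$$w_*a+(1-w_*)b>w_*a_*+(1-w_*)b_*=0.597\ldots \tag{6}$$
If $w\ge w_*$, then $wa+(1-w)b>0.59$, and Lemma 4.1 gives $p_3<0.68$. If $w<w_*$, the inequality in (6) also holds with $w$ in place of $w_*$, because the difference of its sides is affine in $w$ and negative at $w=1$. Then (5) gives
$$p_3<\Phi(w,wa_*+(1-w)b_*)\le\tau_*.$$
Both cases contradict $p_3\ge\tau_*$. ∎

Suppose now that the theorem fails. Let $\mathcal A$ be the class of log-affine densities on bounded intervals or half-lines.

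**Step 1: an extremal triple.** For $i=1,2,3$ in turn, use localization to replace $X_i$ so as to maximize $p_i$ without decreasing $p_{i-1}$. The triple remains bad, so by Lemma 4.2 no replacement is a point mass. Hence $\mathcal A$ contains a bad triple.

Take a sequence of bad triples in $\mathcal A$ along which $\Lambda$ tends to its supremum. By a common affine map, make the largest variance 1 and $\mathbb EX_1=0$. The other means are bounded, by (4) and Chebyshev's inequality. The standardized members of $\mathcal A$ form a compact one-parameter family. So along a subsequence each variable converges in law to a member of $\mathcal A$ or to a constant, and at least one limit is nonconstant.

Two constant limits would coincide by (4). The two probabilities involving the remaining variable would then sum to 1 in the limit, which is impossible. So the limit has no ties, the $p_i$ converge, and the limit is bad. By Lemma 4.2 it lies in $\mathcal A$. Fix this maximizer of $\Lambda$.

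**Step 2: first-order conditions.** Let $g_i$, $F_i$ and $I_i$ be the density, distribution function and support of $X_i$. By (4), any two supports overlap in an interval of positive length. Put
$$c_i=\Big(\int g_ig_{i+1}\Big)^{-1},\qquad h_i=c_ig_ig_{i+1}.$$
Translating each $X_i$ by a small $s_i$ changes $p_i$ by $(s_{i+1}-s_i)/c_i$ to first order. Translations thus produce every first-order change that preserves $\sum c_jp_j$.

Consequently, no perturbation of one density within $\mathcal A$, of $L^1$ size $O(s)$, can increase $\sum c_jp_j$ by order $s$. Otherwise, combining it with translations would increase all three $p_j$, and hence $\Lambda$. The two effects add to first order because the densities of the differences $X_j-X_{j+1}$ are continuous and change uniformly by $O(s)$.

Define
$$\psi_i=c_{i-1}(F_{i-1}-p_{i-1})+c_i(1-F_{i+1}-p_i).$$
Then $\int\psi_ig_i=0$ and $g_i\psi_i'=h_{i-1}-h_i$. Replacing $g_i$ by $g$ changes $\sum c_jp_j$ by $\int\psi_ig$. Exponential tilting, moving a finite endpoint, cutting off a tail, and dilating give, respectively:

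- (a) $\int x\psi_i(x)g_i(x)\,dx=0$.
- (b) $\psi_i$ vanishes at each finite endpoint of $I_i$.
- (c) $\psi_i$ has a nonnegative limit at each infinite endpoint of $I_i$.
- (d) The densities $h_1,h_2,h_3$ have a common mean $\bar x$.

**Step 3: the shape of the maximizer.** Suppose $h_{i-1}$ and $h_i$ have the same support. Being log-affine with the same mean, they are equal, so $\psi_i=0$ on $I_i$. Choose $x\in I_i$ with $F_{i-1}(x)=p_{i-1}$. Then $1-F_{i+1}(x)=p_i$, so replacing $X_i$ by the constant $x$ changes no $p_j$. This contradicts Lemma 4.2.

The three pairwise intersections of the supports are therefore distinct. In particular, no support has both the largest left endpoint and the smallest right endpoint. After an affine change, we can name the variables $U,V,W$ so that:

- $I_U$ starts below 0 and ends at 1;
- $I_V$ starts at 0 and ends above 1;
- $I_W$ extends beyond $[0,1]$ on both sides.

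We now index $h$, $c$ and $p$ by pairs of names. The difference $h_{UW}-h_{UV}$ is positive on an interval to the left of 0, is never negative there, and changes sign at most once on $[0,1]$. It has zero integral and zero first moment, so its sign pattern is $+,-,+$. Hence $\psi_U'$ changes sign exactly twice on $I_U$.

By (a) and $\int\psi_Ug_U=0$, the function $\psi_U$ takes strictly alternating signs at some points $x_1<x_2<x_3$ of $I_U$. Also $\psi_U(1)=0$ by (b). Both sign changes of $\psi_U'$ therefore occur to the right of $x_1$. To the left of $x_1$, the function $\psi_U$ keeps its sign and stays bounded away from zero.

By (b), $I_U$ is unbounded on the left, and by (c) that sign is positive. So $\psi_U'$ has pattern $-,+,-$, and $g_U\psi_U'=h_{UV}-h_{UW}$. This identifies the cyclic order: the three probabilities are $p_{VU},p_{UW},p_{WV}$.

Reflecting the line and reversing the cyclic order preserves the problem and exchanges $U$ with $V$. Hence $I_V$ is unbounded on the right. In law, for some $\lambda,\lambda'>0$,
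$$U=1-E/\lambda,\qquad V=E'/\lambda'.$$

**Step 4: $p_{VU}$ is not the largest probability.** Let $\nu$ be the slope of $\log g_W$. The density $h_{UW}$ has logarithmic slope $\lambda+\nu$ and right endpoint 1, so $\lambda+\nu\le1/(1-\bar x)$. Similarly $\lambda'-\nu\le1/\bar x$. Adding these gives
$$\lambda+\lambda'\le\frac1{\bar x(1-\bar x)}.$$
Integration by parts gives $2\bar x-1=(\lambda-\lambda')\int_0^1x(1-x)h_{UV}(x)\,dx$. By Jensen's inequality,
$$|\lambda-\lambda'|\ge\frac{|2\bar x-1|}{\bar x(1-\bar x)}.$$
Together these yield
$$\frac{4\lambda\lambda'}{\lambda+\lambda'}=\lambda+\lambda'-\frac{(\lambda-\lambda')^2}{\lambda+\lambda'}\le\frac{1-(2\bar x-1)^2}{\bar x(1-\bar x)}=4.$$
Thus $\mathbb E(V-U)=1/\lambda+1/\lambda'-1\ge0$. Grünbaum's inequality gives $p_{VU}\le1-1/e<\tau_*$.

**Step 5: contradiction.** By reflection, assume $p_{UW}$ is the largest probability, so that $\Lambda=p_{WV}+p_{VU}-1$. A small translation of $V$ to the left leaves $p_{UW}$ unchanged and still largest. It cannot increase $\Lambda$, so $c_{WV}\le c_{VU}$. Condition (c) gives
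$$0\le\psi_V(+\infty)=c_{WV}(1-p_{WV})-c_{VU}\,p_{VU}.$$
Hence $p_{VU}\le1-p_{WV}$, that is, $\Lambda\le0$. This contradiction proves Theorem 3.1. ∎

### 4.2 Proof of Lemma 3.2

We combine the FKG inequality, applied to linear extensions by Shepp [13], with the principle that positively correlated variables whose sum fluctuates little are nearly independent [14].

Under $\mu_0$, the order of the coordinates is a uniform linear extension. It is independent of the sorted values, which are the order statistics of $n$ independent uniform variables. Let $\mu$ be the law obtained by using the true posterior order instead. Then $p_{uv}=\mu(T_u<T_v)$, and $\mu\le2^D\mu_0$ by Remark 1.

Put $\xi_v(s)=\mathbf 1\{T_v\le s\}-F_v(s)$. We claim that
$$\mathbb E_\mu\langle a,\xi(s)\rangle^2\le Cn(1+D)\qquad\text{for all }a\in[-1,1]^n. \tag{7}$$
It suffices to treat $a\in[0,1]^n$. The variables $A=\langle a,\xi(s)\rangle$ and $B=\langle\mathbf 1-a,\xi(s)\rangle$ are decreasing in $T$ and have $\mu_0$-mean zero. Their sum is a centered binomial variable.

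The set $\mathcal O$ is closed under coordinatewise minimum and maximum. By FKG [15], two bounded functions that are monotone in the same direction are therefore nonnegatively correlated under $\mu_0$. With Jensen's inequality and Hoeffding's lemma, for every real $z$,
$$\mathbb E_{\mu_0}e^{zA}\le\mathbb E_{\mu_0}e^{zA}\,\mathbb E_{\mu_0}e^{zB}\le\mathbb E_{\mu_0}e^{z(A+B)}\le e^{z^2n/8}.$$
So $\mu(|A|>y)\le\min\{1,2^{D+1}e^{-2y^2/n}\}$. Integrating proves (7).

Let $\xi'$ be an independent copy of $\xi$ under $\mu$. Cauchy–Schwarz and (7), applied conditionally on $\xi'$, give
$$\sum_{u,v=1}^n\big(\mathbb E_\mu\xi_u(s)\xi_v(t)\big)^2=\mathbb E\big[\langle\xi(s),\xi'(s)\rangle\langle\xi(t),\xi'(t)\rangle\big]\le Cn(1+D).$$
Put $\gamma=\sqrt{(1+D)/n}$. We may assume $\gamma\le1$. Choosing signs for $a$ in (7) gives $\sum_u|\mathbb E_\mu\xi_u(s)|\le Cn\gamma$. Hence, for all $s,t$,
$$\sum\big|\mu(T_u\le s,T_v\le t)-F_u(s)F_v(t)\big|\le Cn^2\gamma.$$

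Divide $[0,1]$ into $K$ equal cells. The probability that $T_u$ lies in an earlier cell than $T_v$ is a signed sum of at most $2K$ values of their joint distribution function. The expected number of pairs sharing a cell is at most $n^2/K$ under $\mu$. The same holds under the product of the laws $F_v$, because $\sum_vF_v(s)=ns$. Therefore $\mathcal E\le CKn^2\gamma+2n^2/K$. Take $K=\lceil\gamma^{-1/2}\rceil$. ∎

### 4.3 Proof of Theorem 3.4

We start from a small instance with a gap. We then realize it by log-concave laws, by a poset, and finally by a graph.

**Step 1: nine points.** Odd cycles of triangles are a classical obstruction to integrality for the partial order polytope [16]. Join $i,j\in\mathbb Z_9$ by a *short* edge if $i-j=\pm1$, and by a *long* edge if $i-j=\pm2$. Color $i$ by its residue in $\{0,1,2\}$ modulo 3. The only triangles are the nine sets $\{i,i+1,i+2\}$. Each has two short edges, and each edge lies in at most two triangles.

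Define signs $s_{ij}=\pm1$ on the 27 pairs of increasing color. For colors $(0,1)$ and $(1,2)$, let $s_{ij}=1$ exactly on edges. For colors $(0,2)$, let $s_{ij}=1$ exactly on non-edges. The relation $\{s_{ij}=1\}$ violates transitivity on each triangle. So every partial order disagrees with it on at least five of these pairs.

On the same 27 pairs, set $x^\circ_{ij}=1/2$ on short edges and $x^\circ_{ij}=\mathbf 1\{s_{ij}=1\}$ otherwise. Set $x^\circ=0$ on all other pairs. Constraint (1) needs checking only for colors $(0,1,2)$. There a non-edge contributes 1, and a triangle contributes two halves. So $x^\circ$ is feasible, and its total disagreement is $9/2$.

**Step 2: nine laws.** Take (3) with $1-e^{-b}=\tau$, and add independent $N(0,s^2)$ noise to each variable. Translate $X$ and $Z$ so that the first two probabilities again equal $\tau$. The third is below $\tau$ as $s\to0$. It is above $\tau$ as $s\to\infty$, since the limit consists of three equally spaced Gaussians with equal variance and $\tau>1/2$.

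So for some $s$ all three probabilities equal $\tau$. The resulting densities $f_0,f_1,f_2$ are positive and analytic, and their logarithms have strictly negative second derivatives.

Give the 27 pairs disjoint bounded open intervals. In the interval of $(i,j)$, choose smooth compactly supported functions $\phi_{ij}$ and $\phi_{ji}$, both orthogonal to $f_0,f_1,f_2$, with $\int\phi_{ij}\phi_{ji}'=s_{ij}$. To do so, take any nonzero $\phi_{ij}$ satisfying the orthogonality conditions. By analyticity, $\phi_{ij}'$ is not in the span of $f_0,f_1,f_2$ on that interval, so a suitable $\phi_{ji}$ exists.

Let $\Psi_i$ be the distribution function belonging to the color of $i$, plus $\sqrt\rho\sum_j\phi_{ij}$. Fix $0<\rho<\min(\eta,\tau-1/2)/3$ small enough that all nine densities are positive and log-concave. Orthogonality removes the terms of order $\sqrt\rho$, and we obtain
$$\int\Psi_i\,d\Psi_j=\tau+\rho s_{ij}\ \text{ for increasing colors},\qquad \int\Psi_i\,d\Psi_j=\tfrac12\ \text{ for equal colors}. \tag{8}$$

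Interpolate the logarithms of the densities linearly on a long fine grid $t_1<\dots<t_L$, and extend them affinely beyond it. This gives densities proportional to
$$\exp\Big(\alpha_ix-\sum_\ell\beta_{i\ell}\max(x,t_\ell)\Big),\qquad \beta_{i\ell}\ge0,\quad 0<\alpha_i<\sum_\ell\beta_{i\ell}, \tag{9}$$
for which (8) holds with error less than $\rho/200$.

**Step 3: a poset.** Fix $M$ with $2L(9M+L)\le\rho M^2/100$. Let $K,Q$ be large and put $r_\ell=1/2+t_\ell/(2K)$. We build a poset $P$ with three layers. The middle layer has $L$ *anchors* and $M$ *marked* elements of each type $i\in\mathbb Z_9$. The low and high layers are created as follows.

- Below each marked element of type $i$, put $\lfloor\alpha_iK\rfloor$ new low elements.
- For each marked element of type $i$ and each $\ell$, put $\lfloor\beta_{i\ell}K\rfloor$ new high elements above both it and anchor $\ell$.
- Put $\lfloor Qr_\ell\rfloor$ new low elements below anchor $\ell$, and $\lfloor Q(1-r_\ell)\rfloor$ new high elements above it.

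Take a uniform point of the order polytope of $P$ and integrate out the low and high coordinates. As $Q\to\infty$, anchor $\ell$ concentrates at $r_\ell$, the unique maximizer of $t^{r_\ell}(1-t)^{1-r_\ell}$. A marked coordinate of type $i$ then has limiting density proportional to
$$t^{\lfloor\alpha_iK\rfloor}\prod_\ell\big(1-\max(t,r_\ell)\big)^{\lfloor\beta_{i\ell}K\rfloor}.$$
In the variable $x=2K(t-1/2)$, this converges to (9) as $K\to\infty$, by dominated convergence. Meanwhile, the law of each low coordinate tends to uniform on $[0,1/2]$, and that of each high coordinate to uniform on $[1/2,1]$.

Let $q$ denote the comparison probabilities for independent draws from the marginals of $P$. Choose $K$, and then $Q$, so that $q$ is within $\rho/100$ of:

- the values (8) on marked pairs;
- $1/2$ on pairs inside the low layer or inside the high layer;
- $1$ on pairs going from a lower layer to a higher one.

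**Step 4: a graph.** Let $m\ge m_0:=|P|$. Start with seed vertices $1,\dots,m$, where each $i\ge2$ sends all its edges to $i-1$. Add $R$ disjoint copies of $P$, with $R$ even. Each new vertex sends one edge to each element it covers. Its remaining edges go to distinct seed vertices, one of which is $m$. This gives an admissible graph $H$ with $n=m+R|P|$ and $D=(m-1)^2$.

As $R\to\infty$, the coordinate $T_m$ tends to 0. Given $T_m$, each copy is uniform on the order polytope of $P$ rescaled to $[T_m,1]$. So $\tilde p\to q$ outside the seed. By Lemma 3.2, we may replace $p$ by $q$ and ignore the seed, at a total cost of $o(n^2)$. Put $B=(MR)^2$, which is of order $n^2$.

Define $x^*$ to be 1 on pairs going up between layers, $x^\circ_{ij}$ on marked pairs of types $(i,j)$, and 0 elsewhere. It satisfies antisymmetry and (1). Under $q$, only the short edges and the middle pairs containing an anchor contribute to its deficit. So, for large $R$,
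$$\operatorname{def}_\tau(x^*)\le(4.5\cdot1.01+0.01)\rho B+o(n^2)\le4.6\rho B.$$
For a partial order $\sigma$, choose one marked vertex of each type uniformly at random and apply Step 1. Averaging gives
$$\operatorname{def}_\tau(\sigma)\ge5\cdot0.99\rho B-o(n^2)\ge4.9\rho B.$$

Let $k=\sum x^*_{uv}$, an integer of order $n^2$, and write $\mathcal V(x)=\sum(p_{uv}-\tau)x_{uv}$. By (2), $\mathcal V(x^*)\ge\mathcal V(\sigma)+0.3\rho B$ for every partial order $\sigma$, including the empty one. If $|\sigma|\ge k$, the precision of $\sigma$ is therefore
$$\tau+\frac{\mathcal V(\sigma)}{|\sigma|}\le\tau+\frac{\max(\mathcal V(\sigma),0)}k\le\theta_{\rm LP}-\frac{0.3\rho B}k.$$
This is a constant gap.

It remains to locate the confidence. The number $k$ exceeds the number of upward pairs between layers by an amount in $[4.5B,22.5B]$. There are $27B$ marked pairs with $|q-\tau|\le1.01\rho$, and at most $\rho B/100$ middle pairs containing an anchor. All remaining pairs have $q<\tau-2\rho$. Hence $|\tau_H(\varepsilon)-\tau|\le2\rho<\eta$ for large $R$. ∎

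### 4.4 Proof of Theorem 3.5

Fix $m$ and label the vertices by arrival time. The degree of each vertex is a Markov chain, with increment $\mathrm{Bin}(m,d/(2m(t-1)))$ at time $t$ when its current value is $d$. Its moments $M_j(t)=\mathbb E\deg_t(v)^j$ satisfy $M_1(t)=(1+\frac1{2(t-1)})M_1(t-1)$ and, for $j\ge2$,
$$M_j(t)\le\Big(1+\frac j{2(t-1)}\Big)M_j(t-1)+\frac{C_j}{t-1}M_{j-1}(t-1).$$
Induction on $j$ gives
$$\mathbb E\deg_t(v)\ge\sqrt{t/v},\qquad\mathbb E\deg_t(v)^j\le C_j(t/v)^{j/2}. \tag{10}$$
In particular, $\mathbb ED\le C\sum_tt^{-2}\sum_{v\le t}t/v=O(\log^2n)$. So $\mathcal E=o(n^2)$ with high probability.

We also need concentration. For deterministic functions with $|f_v|\le n^{1/4}$, the sum $\sum_vf_v(\deg_t(v))$ is within $o(n)$ of its mean with high probability. Indeed, two outcomes of one step differ in at most $2m$ degrees. By the Markov property, the Doob martingale has increments $O(n^{1/4})$, and Azuma's inequality applies.

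**Lemma 4.3 (Trees occur with their own marginals).** *Let $P$ be a finite poset whose Hasse diagram is a tree and whose elements each cover at most $m$ others. For every $\delta'>0$ there is $c>0$ such that, with high probability, $H$ contains $cn$ disjoint copies of $P$ with the following property. Under $\mu_0$, the coordinates of each copy are within $\delta'$ in total variation of a uniform point of the order polytope $\mathcal O(P)$.*

*Proof.* Let $\Delta$ be a large constant. The constants $c,C$ below do not depend on it. A *hub* is a vertex of degree at least $\Delta$ at time $\lfloor n/2\rfloor$. By (10), the Paley–Zygmund inequality and concentration, there are at least $cn/\Delta^2$ hubs with high probability.

A *copy* at time $t$ is a set of vertices born after $n/2$ that induces the directed Hasse diagram of $P$, has received no other edge, and sends its other edges to hubs. Distinct copies are disjoint. Let $N_P(t)$ count them. We show by induction on $|P|$ that, for each $\gamma>0$, with high probability
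$$N_P(t)\ge c\Delta^{-2m|P|}n\qquad\text{for all }t\in[(1/2+\gamma)n,\,n]. \tag{11}$$

Deleting a maximal element of $P$ leaves components $P_1,\dots,P_j$, where $0\le j\le m$. A new vertex completes a copy if its first $j$ edges hit the appropriate vertices of distinct copies of these components and its other edges hit hubs. An edge hits any given vertex with probability at least $1/(2n)$. So, while the induction hypothesis with $\gamma/2$ holds, each step creates a copy with probability at least $c\Delta^{-2m|P|}$.

Each existing copy has bounded total degree, so one step destroys it with probability at most $C/n$. Consider the process $(1-C/n)^{-t}N_P(t)$ from time $(1+\gamma)n/2$ until the induction hypothesis first fails. It has bounded increments and drift at least $c\Delta^{-2m|P|}$. Azuma's inequality proves (11).

Next we show that the hubs used by most copies are old under $\mu_0$. Put $\delta=\delta'/((m+1)|P|)$ and
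$$a_v=\deg_n(v)\,\mathbf 1\{\Delta\le\deg_n(v)\le n^{1/4}\}.$$
Assign to vertex $v$ the $v$th smallest of $n$ independent uniform variables. Given $H$, the resulting vector $T$ has law $\mu$. With high probability, $T_v>\delta$ implies $v>\delta n/2$. The weights $a_v$ are determined by $H$, so (7) applies to $a/n^{1/4}$. With (10) and concentration, for any fixed $j$ and with high probability,
$$\sum_va_v(1-F_v(\delta))\le\sum_{v>\delta n/2}a_v+o(n)\le C_j\Delta^{-j}n+o(n).$$
By (10), the vertices of degree above $n^{1/4}$ have expected total degree $O(n^{3/4}\log n)$. Thus the hubs with $1-F_v(\delta)>\delta$ have total degree at most $C_j\Delta^{-j}n/\delta+o(n)$. Take $j=2m|P|+1$ and $\Delta$ large. By (11), at least half the copies at time $n$ touch none of these hubs.

For such a copy, all adjacent hubs have coordinate at most $\delta$ with $\mu_0$-probability at least $1-m|P|\delta$. On this event, given all outside coordinates, the copy is uniform on a subset of $\mathcal O(P)$ containing $\mathcal O(P)\cap[\delta,1]^P$. The latter has relative volume $(1-\delta)^{|P|}$. The total variation distance is therefore at most $(m+1)|P|\delta=\delta'$. ∎

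Now let $m\ge2$ and $\tau\in[1/2,\tau_*)$. Choose $b$ slightly larger than $-\ln(1-\tau)$, so that the first two probabilities in (3) exceed $\tau$ and the third is below $\tau$.

Build $P$ from a chain of length $Q$. Consider its elements nearest to the relative positions $1/2-b/(2K)$, $1/2$ and $1/2+b/(2K)$, and call the second one $y$. Above the first, attach a chain of $K$ elements with lowest element $x$. Below the third, attach a chain of $K$ elements with highest element $z$. The Hasse diagram is a tree, and each element covers at most two others.

As $Q\to\infty$, the three chosen coordinates concentrate at their relative positions. The density of $T_x$ becomes proportional to $(1-t)^{K-1}$ above the first position. That of $T_z$ becomes proportional to $t^{K-1}$ below the third. As $K\to\infty$, the rescaled coordinates $2K(T-1/2)$ of $x,y,z$ converge in law to the variables in (3).

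Fix $K$ and $Q$ large and apply Lemma 4.3. For some $\zeta,c>0$, with high probability there are disjoint vertex sets $A_1,A_2,A_3$ of equal size at least $cn$ such that
$$\tilde p\ge\tau+2\zeta\ \text{ on }A_1\times A_2\text{ and }A_2\times A_3,\qquad\tilde p\le\tau-2\zeta\ \text{ on }A_1\times A_3.$$
Average (1) over $A_1\times A_2\times A_3$. Whenever $|\tau'-\tau|\le\zeta$, every feasible solution of the relaxation has deficit at least $\zeta c^2n^2-\mathcal E$ at level $\tau'$. Finitely many such intervals cover $[1/2,\tau_*-\eta]$. So the deficit is $\Omega(n^2)$ uniformly over that range.

Finally, scaling a feasible solution down preserves (1) and its precision, so an optimal solution may be assumed to have $\sum x_{uv}=k$. At level $\tau'=\tau_H(\varepsilon)$, its deficit is exactly $k(\theta_{\rm top}-\theta_{\rm LP})$. Since $k\le n^2$, the theorem follows. ∎

**Remark 3 (Individual triples can fail above $\tau_*$).** In the last poset take $b=1.21$. Add an element $z^+$ above $x$ and $z$. Also add $3j$ elements between $z$ and $z^+$, $jK$ elements below $z$, and $jK$ elements above $z^+$. Let $Q$, $K$ and $j$ tend to infinity in turn. In rescaled coordinates, the new elements give the distance $d$ from $z$ to $z^+$ the weight $d^{3j}e^{-jd}$, which concentrates at 3. The limit is thus the triple in (3) conditioned on $X<Z+3$, that is, on $E+E'<5.42$. Direct integration gives $p_{xy},p_{yz}\to0.7168\ldots$ and $p_{xz}\to0.7162\ldots$. So the true coefficients of a poset can violate transitivity at level $0.7165>\tau_*$, whereas the decoupled coefficients cannot.

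## 5 CONCLUSIONS

Over preferential attachment graphs with few repeated edges and arbitrary constant $m$, the linear programming bound of [1] is asymptotically exact above confidence $\tau_*=0.7153\ldots$, and no smaller constant has this property. On typical graphs with any fixed $m\ge2$, the same constant separates the range where transitivity is asymptotically free from the range where it costs precision.

Our integrality gap examples are constructed graphs with large $m$. Whether the relaxation also has a constant gap on typical graphs below $\tau_*$ remains open.
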